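# On a sharp lower bound for four-parameter preconditioned Hermitian and skew-Hermitian splitting methods for convex nonlinear saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Pan's four-parameter iteration (4-GPHSS) when the leading block is the gradient of a smooth strongly convex function. We determine the smallest worst-case error in the multiplier, over all dimensions, for deterministic methods that access this block only through $N$ regularized solves. The shifts of these solves may vary and may be chosen adaptively. The bound is attained exactly by 4-GPHSS with sweep-dependent parameters satisfying $\omega\tau=-\sigma_{\max}^2$. For constant parameters and the usual shift $\alpha\beta=\sigma_{\min}\sigma_{\max}$, the best worst-case convergence factor is $1-\sqrt{\sigma_{\min}/\sigma_{\max}}$. At the same shift, every choice with $\omega\tau=\alpha\beta$, including the two-parameter method, has factor at least $1-24\sigma_{\min}/\sigma_{\max}$.

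**Key–Words:** Nonlinear saddle point problems, Hermitian and skew-Hermitian splitting, optimal parameters, lower bound, proximal point method

## 1 Introduction

Let $f:R^m\to R$ be strongly convex with Lipschitz gradient $F=\nabla f$, and let $B\in R^{m\times n}$ have full column rank. Our subject is the system

$$F(x)+By=p,\qquad B^Tx=q. \tag{1}$$

Its unique solution $(x_*,y_*)$ consists of the minimizer of $f(x)-p^Tx$ subject to $B^Tx=q$ and its Lagrange multiplier. The case $F(x)=Ax$ is the classical saddle point problem [2]. Uzawa methods for the nonlinear case are studied in [3].

For linear systems, the Hermitian and skew-Hermitian splitting method [4] was followed by a preconditioned version, PHSS [5], and a two-parameter version, called AHSS or GPHSS [6, 1]. Pan [1] introduced 4-GPHSS, with four nonzero real parameters $\omega,\tau,\alpha,\beta$, and studied its convergence under the condition $\omega\tau=\alpha\beta$. Let $Q$ be the preconditioner of the second block, and let $\sigma_{\min},\sigma_{\max}$ be the extreme singular values of $A^{-1/2}BQ^{-1/2}$. The optimal two-parameter choice [1, Theorem 9] is

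$$\omega=\alpha=\frac{\sigma_{\max}+\sigma_{\min}}{2\sqrt{\sigma_{\min}\sigma_{\max}}},\qquad \omega\tau=\alpha\beta=\sigma_{\min}\sigma_{\max}. \tag{2}$$

The best choice of four parameters is left open in [1].

A comparison of parameters must take account of the *shift* $\gamma=\alpha\beta$. Each sweep solves a system with matrix $B^TA^{-1}B+\gamma Q$, which becomes the original Schur complement as $\gamma\to0$. Put

$$\mu=\sigma_{\min}^2,\quad L=\sigma_{\max}^2,\qquad K(\gamma)=\frac{1/\mu+1/\gamma}{1/L+1/\gamma},\quad 0<\gamma\le\infty .$$

For the shift in (2), $K=\sigma_{\max}/\sigma_{\min}$. On linear problems two parameters then already give the Chebyshev factor $(\sqrt K-1)/(\sqrt K+1)$.

In this paper we show that for the nonlinear problem (1) four parameters are much better than two, and that no other method using the same solves is better in the worst case. Given shifts $\gamma_0,\dots,\gamma_{N-1}$, define

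$$\Theta_0=1,\qquad \Theta_{k+1}=\frac{\Theta_k+\sqrt{t_k(\Theta_k^2-1+t_k)}}{1-t_k},\qquad t_k=\frac1{K(\gamma_k)}. \tag{3}$$

For the classes of problems and methods defined in Section 2, we prove the following.

- No deterministic method can guarantee a relative multiplier error below $1/\Theta_N$, even with adaptive shifts (Theorem 7). The 4-GPHSS iteration with sweep-dependent parameters guarantees this value (Theorem 8).
- The best factor for constant parameters with $\alpha\beta=\gamma$ is $1-K(\gamma)^{-1/2}$ (Theorem 10).
- If also $\omega\tau=\alpha\beta$, the factor is at least $(K-12)/(K+12)$ (Theorem 11).

The closest earlier work is in optimization. For gradient methods, the factor $1-\sqrt{\mu/L}$ is due to Van Scoy, Freeman and Lynch [7], and the exact minimax error to Taylor and Drori [8, 9]. For a *constant* shift, the value (3) can be obtained by applying their results to a Moreau envelope. For varying shifts there is no single envelope, and this reduction is unavailable.

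For varying proximal steps, Jang, Das Gupta and Ryu [10] found the exact complexity without strong convexity. With strong convexity, the bound in [11, Chapter 5] reduces the *squared* error by the factor $1-\sqrt{\mu/(\mu+\gamma_k)}$ per step. Our bound reduces the error itself by at least this much and has a matching lower bound. The recent exact result [12] counts gradient evaluations for composite problems. Implicit schemes are studied by control methods in [13].

Our potential function adapts that of [8], and our hard problem builds on the chain constructions and resisting oracles of [9, 14]. The new point is that both can be continued one step at a time, whatever the next shift is. Theorem 11 identifies the case $\omega\tau=\alpha\beta$ as a heavy-ball method and uses the polygonal cycles of Goujaud, Taylor and Dieuleveut [15]; see also [16, 17].

## 2 The four-parameter PHSS iteration for nonlinear problems

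Let $Q$ be symmetric positive definite and $\|y\|^2=y^TQy$. With $f^*$ denoting the convex conjugate, the multiplier $y_*$ minimizes

$$h(y)=f^*(p-By)+q^Ty,\qquad \nabla h(y)=q-B^TF^{-1}(p-By).$$

Fix $0<\mu<L$. The class $\mathcal P(\mu,L)$ consists of all problems (1), of any dimensions, together with a matrix $Q$ such that $h-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-h$ are convex. For $f\in C^2$, this holds if the singular values of $F'(x)^{-1/2}BQ^{-1/2}$ always lie in $[\sigma_{\min},\sigma_{\max}]$.

We replace every product $Ax$ in [1, (23)] by $F(x)$, including those in the preconditioner.

**Algorithm 1.** *(Nonlinear 4-GPHSS) Let $\omega,\tau,\alpha,\beta$ be nonzero, with $\omega\ne-1$ and $\gamma=\alpha\beta>0$. They may depend on $k$. One sweep is*

$$\begin{aligned}
(\omega+1)F(x^{(k+\frac12)})&=\omega F(x^{(k)})-By^{(k)}+p,\\
y^{(k+\frac12)}&=y^{(k)}+\tau^{-1}Q^{-1}(B^Tx^{(k)}-q),\\
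\alpha F(x^{(k+1)})+By^{(k+1)}&=(\alpha-1)F(x^{(k+\frac12)})+p,\\
y^{(k+1)}&=y^{(k+\frac12)}+\beta^{-1}Q^{-1}(B^Tx^{(k+1)}-q).
\end{aligned}$$

*The value $\beta=\gamma=\infty$ is allowed and means $\beta^{-1}=0$.*

A *regularized solve* with data $(\tilde p,w,\gamma)$, $0<\gamma\le\infty$, returns the solution of

$$F(x)+By=\tilde p,\qquad y=w+\gamma^{-1}Q^{-1}(B^Tx-q). \tag{4}$$

For finite $\gamma$ this is an augmented Lagrangian subproblem. Its solution is unique, because $y$ minimizes $f^*(\tilde p-By)+q^Ty+\frac\gamma2\|y-w\|^2$. For $\gamma=\infty$ it is an evaluation of $F^{-1}$, as in Uzawa's method.

An *$N$-solve method* is a deterministic rule that knows $B,Q,p,q,\mu,L$ and a starting vector $y^{(0)}$. It makes $N$ regularized solves, whose data and shifts may depend on all earlier answers, and returns a vector $\hat y$. It has no other access to $f$. In particular, it cannot evaluate $F$ or $F'$ at points of its own choosing.

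A sweep of Algorithm 1 is one solve (4), with unknowns $(x^{(k+1)},y^{(k+1)}/\alpha)$. The values of $F$ that it needs are read off from the equations, and $x^{(k+1/2)}$ is never needed.

Replacing $y,B,q$ by $Q^{1/2}y,\ BQ^{-1/2},\ Q^{-1/2}q$, we assume from now on that $Q=I$. Put

$$a=\frac\beta\tau,\qquad b=\frac{\alpha-1}{\omega+1},\qquad r=\frac{\omega b}{\alpha}.$$

**Lemma 2.** *If $F(x^{(k)})=p-Bz_k$, then $F(x^{(k+1)})=p-Bz_{k+1}$, where, with $g_j=\nabla h(z_j)$,*

$$y^{(k+1)}=y^{(k)}-\frac{g_k}{\tau}-\frac{g_{k+1}}{\beta},\qquad \alpha(z_{k+1}-rz_k)=y^{(k+1)}+by^{(k)}. \tag{5}$$

*Equivalently, with $d_j=y^{(j)}-z_j$,*

$$\begin{aligned}
z_{k+1}+\frac{g_{k+1}}\gamma&=z_k+(1-r)d_k-\frac{g_k}{\alpha\tau},\\
d_{k+1}&=rd_k-(\alpha-1)\Big(\frac{g_k}{\alpha\tau}+\frac{g_{k+1}}\gamma\Big).
\end{aligned} \tag{6}$$

*These equations determine $z_{k+1}$ and $y^{(k+1)}$ uniquely.*

*Proof.* The first line of the algorithm gives $F(x^{(k+1/2)})=p-B(\omega z_k+y^{(k)})/(\omega+1)$. Substitution in the third line gives the second equation of (5). The first follows from $g_j=q-B^Tx^{(j)}$. Since $(1+b)/\alpha=1-r$, (5) is equivalent to (6). Finally, $z\mapsto z+\nabla h(z)/\gamma$ is bijective. □

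For constant parameters we start from arbitrary $y^{(0)},z_0$ and $x^{(0)}=F^{-1}(p-Bz_0)$. Put $E_k=\|y^{(k)}-y_*\|+\|z_k-y_*\|$. This also controls $x^{(k)}-x_*$, since $F^{-1}$ is Lipschitz. The *worst-case convergence factor* is

$$\rho(\omega,\tau,\alpha,\beta)=\limsup_{k\to\infty}\big(\sup E_k/E_0\big)^{1/k},$$

where the supremum is over $\mathcal P(\mu,L)$ and all such starts with $E_0>0$.

## 3 Convergence analysis

For $\ell\le1/L$, associate with each point $z$ the vectors

$$g=\nabla h(z),\qquad u=z-\ell g,\qquad v=z-g/\mu .$$

If $\ell+1/\gamma>0$, direct substitution gives

$$z+\frac g\gamma=w\iff u=(1-t)w+tv,\qquad t=\frac{\ell+1/\gamma}{1/\mu+1/\gamma}\in(0,1). \tag{7}$$

The coordinates $u,v$ do not depend on the shift. We take $\ell=1/L$, so that $t=1/K(\gamma)$, in every application except the last part of Theorem 10.

The first lemma supplies our hard problems.

**Lemma 3.** *Let $\ell=1/L$, and let $\varphi$ be a proper closed convex function on $R^n$. There is a problem in $\mathcal P(\mu,L)$ with $B=Q=I$ and $p=q=0$ for which*

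$$g=\nabla h(z)\iff -v\in\partial\varphi(u),\qquad u=z-g/L,\quad v=z-g/\mu .$$

*In particular, $y_*$ is characterized by $-y_*\in\partial\varphi(y_*)$.*

*Proof.* Put $1/c=1/\mu-1/L$ and

$$h(z)=\min_u\Big\{c\varphi(u)+\frac c2\|u\|^2+\frac L2\|z-u\|^2\Big\}.$$

Then $h^*=(c\varphi+\frac c2\|\cdot\|^2)^*+\frac1{2L}\|\cdot\|^2$ is $1/L$-strongly convex with $1/\mu$-Lipschitz gradient. Hence $f(x)=h^*(-x)$ defines a problem in $\mathcal P(\mu,L)$ with dual function $h$. The gradient $g=L(z-u)$ is characterized by $g/c-u\in\partial\varphi(u)$, and $g/c-u=-v$. □

**Lemma 4.** *For a problem in $\mathcal P(\mu,L)$ and $\ell\le1/L$, there is a function $\psi\ge0$ with $\psi(y_*)=0$ such that*

$$\psi(z')\ge\psi(z)-\langle v-y_*,u'-u\rangle\qquad\text{for all } z,z'. \tag{8}$$

*Proof.* Translate so that $y_*=0$ and $h(0)=0$, and put $1/c=1/\mu-\ell$. The function $\Phi(g)=h^*(g)-\frac\ell2\|g\|^2$ is convex, and its gradient $u$ is $1/c$-Lipschitz. The standard inequality for such functions [18, Theorem 2.1.5] is

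$$\Phi(g)\ge\Phi(g')+\langle u',g-g'\rangle+\frac c2\|u-u'\|^2 .$$

Define $\psi(z)=c^{-1}(\langle u,g\rangle-\Phi(g))-\frac12\|u\|^2$. The inequality becomes $\psi(z')-\psi(z)\ge\langle g/c-u,u'-u\rangle$, which is (8). Clearly $\psi(0)=0$, and taking $z=0$ gives $\psi\ge0$. □

Let $\varepsilon\in\{0,1\}$, and let $1=T_0<T_1<\cdots$ satisfy

$$\Delta_k^2=t_kH_{k+1},\qquad\text{where}\quad \Delta_k=T_{k+1}-T_k,\quad H_k=T_k^2-\varepsilon .$$

Here $t_k$ is given by (7) for the shift $\gamma_k$. For $\varepsilon=1$ and $\ell=1/L$, we have $T_k=\Theta_k$. For $\varepsilon=0$ and a constant shift, we have $T_k=(1-\sqrt t)^{-k}$. Put

$$\delta_k=\frac{\Delta_k}{T_{k+1}},\qquad \chi_k=\frac{H_k}{(1-t_k)H_{k+1}},\qquad X_k=\frac{\delta_k}{t_k}-1=\frac{T_kT_{k+1}-\varepsilon}{T_{k+1}\Delta_k}.$$

Since $(1-t_k)H_{k+1}-H_k=2T_k\Delta_k$, we obtain

$$0\le\chi_k<1,\qquad t_k<\delta_k<1,\qquad \frac{(1-\delta_k)\chi_k}{1-\chi_k}=\frac{H_k}{2T_{k+1}\Delta_k}<X_k. \tag{9}$$

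Consider the auxiliary recursion

$$z_{k+1}+\frac{g_{k+1}}{\gamma_k}=\chi_ku_k+(1-\chi_k)\zeta_k,\qquad \zeta_{k+1}=(1-\delta_k)\zeta_k+\delta_kv_{k+1}. \tag{10}$$

**Lemma 5.** *Along (10), the quantity $H_k\psi(z_k)+T_k^2\|\zeta_k-y_*\|^2$ is nonincreasing.*

*Proof.* Take $y_*=0$. Apply (8) at $z=z_{k+1}$, with weight $H_k$ for $z'=z_k$ and weight $H_{k+1}-H_k$ for $z'=0$. This gives

$$H_{k+1}\psi(z_{k+1})-H_k\psi(z_k)\le-\langle v_{k+1},H_{k+1}u_{k+1}-H_ku_k\rangle .$$

By (7) and (10),

$$H_{k+1}u_{k+1}-H_ku_k=2T_k\Delta_k\zeta_k+\Delta_k^2v_{k+1}.$$

The right side of the inequality therefore equals

$$T_k^2\|\zeta_k\|^2-\|T_k\zeta_k+\Delta_kv_{k+1}\|^2=T_k^2\|\zeta_k\|^2-T_{k+1}^2\|\zeta_{k+1}\|^2.\qquad\square$$

Next we realize a step of (10) as a 4-GPHSS sweep. Write $D_k=\zeta_k-u_k$.

**Lemma 6.** *Let $\ell\ne0$ and $C_{k+1}>0$, and put*

$$C_k=1-\chi_k+(1-\delta_k)\chi_kC_{k+1},\qquad r_k=1-\frac{1-\chi_k}{C_k}. \tag{11}$$

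*Let $J_k>0$ and $(1-r_k)J_k+\ell>0$. Choose*

$$\omega_k=-\frac{J_k+\ell}{\ell},\quad \tau_k=\frac1{J_k+\ell},\quad \alpha_k=\frac{J_k+\ell}{(1-r_k)J_k+\ell},\quad \beta_k=\frac{\gamma_k}{\alpha_k}. \tag{12}$$

*If $d_k=C_kD_k+J_kg_k$, then (6) and (10) produce the same $z_{k+1}$. Moreover, $d_{k+1}=C_{k+1}D_{k+1}+J_{k+1}g_{k+1}$, where*

$$J_{k+1}=C_{k+1}(\ell+1/\gamma_k)X_k-(\alpha_k-1)/\gamma_k. \tag{13}$$

*If $\ell>0$, then $J_{k+1}>0$.*

*Proof.* We have $0\le r_k<1$. The parameters (12) are admissible and satisfy

$$r=r_k,\qquad \frac1{\alpha_k\tau_k}=(1-r_k)J_k+\ell,\qquad \frac{\alpha_k-1}{\alpha_k\tau_k}=r_kJ_k .$$

The right side of the first equation in (6) is therefore $w=u_k+(1-\chi_k)D_k$, as in (10). The second equation becomes

$$d_{k+1}=C_{k+1}(1-\delta_k)\chi_kD_k-(\alpha_k-1)g_{k+1}/\gamma_k .$$

Also, $u_{k+1}=w-(\ell+1/\gamma_k)g_{k+1}$ and $v_{k+1}=w-t_k^{-1}(\ell+1/\gamma_k)g_{k+1}$. Hence (10) gives

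$$D_{k+1}=(1-\delta_k)\chi_kD_k-(\ell+1/\gamma_k)X_kg_{k+1}. \tag{14}$$

Comparing the last two displays proves (13). If $\ell>0$, then (9) gives $\alpha_k-1\le r_k/(1-r_k)<C_{k+1}X_k$, so $J_{k+1}>0$. □

We can now prove the lower bound.

**Theorem 7.** *For every $N$-solve method there is a problem in $\mathcal P(\mu,L)$, with $m=n=2N+1$ and $y^{(0)}=0\ne y_*$, on which*

$$\|\hat y-y_*\|\ge\|y^{(0)}-y_*\|/\Theta_N .$$

*Here $\Theta_N$ is computed from the shifts that the method uses on this problem.*

*Proof.* We use Lemma 3 and construct $\varphi$ while the method runs. For these problems, the solve (4) returns $y=z+\tilde p$ and $x=-g$, where $z+g/\gamma=w-\tilde p$. Write $w_k$ for the vector $w-\tilde p$ in solve $k$. By (7), the answer is determined by the unique pair $(u,v)$ with

$$-v\in\partial\varphi(u),\qquad u=(1-t_k)w_k+t_kv. \tag{15}$$

*Construction.* Take $\varepsilon=1$, $V_0=1$, $c_0=0$ and $M_0=0\in R^n$. When $w_k$ and $\gamma_k$ are announced, $t_k$ and $\delta_k$ become known. Choose a unit vector $e_k$ orthogonal to $w_0,\dots,w_k$ and $e_0,\dots,e_{k-1}$. Set

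$$\xi_k=\sqrt{\delta_kV_k},\qquad \eta_k=\sqrt{V_k/\delta_k},\qquad S_k=M_k+\eta_ke_k,\qquad M_{k+1}=M_k+\xi_ke_k,$$

$$c_{k+1}=c_k-t_k\eta_k(\eta_k-\xi_k),\qquad V_{k+1}=(1-\delta_k)(1-t_k/\delta_k)V_k .$$

By (9), $V_{k+1}>0$, $\eta_k>\xi_k$ and $c_{k+1}<c_k$. Answer solve $k$ according to the function

$$\varphi_k=\max_{j\le k}P_j,\qquad P_j(u)=c_j-\langle S_j,u\rangle .$$

After $\hat y$ is returned, choose a unit vector $e_N$ orthogonal to the $2N$ vectors $w_j,e_j$ with $j<N$. Choose its sign so that $\langle\hat y,e_N\rangle\le0$. Put $\xi_N=\sqrt{V_N}$, $S_N=M_N+\xi_Ne_N$ and $\varphi=\max_{j\le N}P_j$.

*The answers are correct for $\varphi$.* Let $(u,v)$ be answer $k$. Then $v$ is a convex combination of $S_0,\dots,S_k$. The second equation of (15) gives

$$0\le\langle u,e_k\rangle\le t_k\eta_k,\qquad \langle u,e_j\rangle=0\quad(j>k).$$

Consequently, for $j>k$,

$$P_j(u)-P_k(u)=c_j-c_k+(\eta_k-\xi_k)\langle u,e_k\rangle\le c_j-c_{k+1}\le0 .$$

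Thus $\varphi(u)=\varphi_k(u)$. Since $\varphi\ge\varphi_k$, it follows that $-v\in\partial\varphi(u)$. The method is deterministic, so on the problem given by $\varphi$ it makes the same solves and returns the same $\hat y$.

*The solution is $S_N$.* The definitions give $V_j-V_{j+1}=\xi_j^2+c_j-c_{j+1}$ for $j<N$. Summing, we get

$$\eta_k\xi_k=V_k=\sum_{j=k}^N\xi_j^2+c_k-c_N\qquad(k<N).$$

Therefore

$$P_N(S_N)-P_k(S_N)=c_N-c_k-\sum_{j=k}^N\xi_j^2+\eta_k\xi_k=0 .$$

So $-S_N\in\partial\varphi(S_N)$, and $y_*=S_N$.

*The error.* We have

$$(1-\delta_k)(1-t_k/\delta_k)H_{k+1}=\frac{\Theta_k}{\Theta_{k+1}}(\Theta_k\Theta_{k+1}-1)=H_k+\delta_k .$$

Hence $H_{k+1}V_{k+1}=H_kV_k+\xi_k^2$, and by induction $\|M_k\|^2=H_kV_k$. It follows that $\|y_*\|^2=\Theta_N^2V_N$, whereas

$$\|\hat y-y_*\|\ge\langle y_*-\hat y,e_N\rangle\ge\sqrt{V_N}.\qquad\square$$

**Theorem 8.** *Let $N\ge1$ and $\gamma_0,\dots,\gamma_{N-1}\in(0,\infty]$. Enter Algorithm 1 at its second half-step, with $y^{(1/2)}=y^{(0)}$, $\alpha_0=1$ and $\beta_0=\gamma_0$. There are parameters depending only on $\mu,L$ and the shifts, with*

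$$\alpha_k\beta_k=\gamma_k,\qquad \omega_k\tau_k=-L\qquad(1\le k<N),$$

*and a number $\tau_N>0$, such that on every problem in $\mathcal P(\mu,L)$*

$$\|y^{(N+\frac12)}-y_*\|\le\|y^{(0)}-y_*\|/\Theta_N .$$

*Computing $y^{(N+1/2)}$ takes $N$ regularized solves.*

*Proof.* Take $\ell=1/L$, $\varepsilon=1$ and $\zeta_0=y^{(0)}$. As $H_0=\chi_0=0$, the point $z_0$ plays no role. Put $C_N=1$ and define $C_{N-1},\dots,C_1$ by (11).

The initial half-step gives $F(x^{(1)})=p-By^{(1)}$, so $z_1=y^{(1)}$ and $z_1+g_1/\gamma_0=y^{(0)}$. This agrees with (10). By (14),

$$d_1=0=C_1D_1+J_1g_1,\qquad J_1=C_1(\ell+1/\gamma_0)X_0>0 .$$

Apply Lemma 6 for $k=1,\dots,N-1$, and set $\tau_N=1/(J_N+\ell)$. Then

$$y^{(N+\frac12)}=z_N+D_N+J_Ng_N-(J_N+\ell)g_N=\zeta_N .$$

Lemma 5 gives $\Theta_N\|\zeta_N-y_*\|\le\|y^{(0)}-y_*\|$. □

**Corollary 9.**

*(i) Let $\Gamma\subset(0,\infty]^N$ be nonempty. Over $N$-solve methods whose shift sequence always lies in $\Gamma$, the infimum of the worst-case relative multiplier error on $\mathcal P(\mu,L)$ is $\inf_\Gamma1/\Theta_N$.*

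*(ii) For all shifts,*

$$\prod_{k<N}\big(1-K(\gamma_k)^{-1/2}\big)\le\frac1{\Theta_N}\le2\prod_{k<N}\big(1-K(\gamma_k)^{-1/2}\big).$$

*(iii) Among the orderings of given shifts, the increasing order minimizes $1/\Theta_N$.*

*Proof.* Part (i) combines Theorems 7 and 8.

Put $R(Z)=\sqrt{Z^2-1}$ and $\theta_k=\sqrt{t_k}$. Then $\Theta_{k+1}=G_{\theta_k}(\Theta_k)$, where

$$G_\theta(\Theta)=\max\{Z\ge1:\ Z-\theta R(Z)\le\Theta\}$$

is increasing in $\Theta$.

For (ii), the relation $\Theta_k=\Theta_{k+1}-\theta_kR(\Theta_{k+1})\ge(1-\theta_k)\Theta_{k+1}$ gives the first inequality. Next put $W_k=\Theta_k+R(\Theta_k)$ and $Y=(1-\theta_k)W_{k+1}$. Since $\Theta_{k+1}\ge(1+t_k)/(1-t_k)$, we have $Y\ge1+\theta_k$. Moreover,

$$W_k+W_k^{-1}=2\Theta_k=Y+(1-t_k)Y^{-1}\le Y+Y^{-1}.$$

Thus $W_k\le(1-\theta_k)W_{k+1}$. Now use $W_0=1$ and $W_N\le2\Theta_N$.

For (iii), let $\theta>\theta'$, $Y=G_{\theta'}(\Theta)$, $Z=G_\theta(Y)$ and $Y'=Z-\theta'R(Z)$. Since $Z-Y'=(\theta'/\theta)(Z-Y)$, concavity of $R$ gives

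$$\theta\big(R(Z)-R(Y')\big)\le\theta'\big(R(Z)-R(Y)\big).$$

Hence $Y'-\theta R(Y')\le Y-\theta'R(Y)=\Theta$. It follows that $Y'\le G_\theta(\Theta)$ and $Z\le G_{\theta'}(G_\theta(\Theta))$. So putting the smaller of two adjacent shifts first does not decrease $\Theta_N$. □

By (iii), the largest penalty $1/\gamma_k$ is best used first, which reverses the usual order in augmented Lagrangian methods. By (ii), the gain is at most a factor of two.

We turn to constant parameters.

**Theorem 10.** *Let $0<\gamma<\infty$. Then*

$$\min_{\alpha\beta=\gamma}\rho(\omega,\tau,\alpha,\beta)=1-K(\gamma)^{-1/2}.$$

*The minimum is attained by (12) with*

$$\ell=\frac1L,\qquad \theta=K(\gamma)^{-1/2},\qquad r=\frac{(1-\theta)^2}{1+\theta},$$

*where $J$ is the positive root of*

$$J+\frac{rJ}{\gamma((1-r)J+\ell)}=\frac{2(1-\theta)}{\theta(3-\theta)}\Big(\ell+\frac1\gamma\Big). \tag{16}$$

*These parameters have $\tau,\alpha,\beta>0$ and $\omega\tau=-L$. With four positive parameters and $\alpha\beta=\gamma$, the factor can be made smaller than any number exceeding $1-\sqrt{\mu/(\mu+\gamma)}$.*

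*Proof.* Start with $z_0=y^{(0)}$. Computing $x^{(0)}$ and making $k$ sweeps is a $(k+1)$-solve method with shifts $\infty,\gamma,\dots,\gamma$. Theorem 7 and Corollary 9(ii) give $\rho\ge1-K(\gamma)^{-1/2}$.

For the upper bound, take $\varepsilon=0$ and $\theta=\sqrt t$. Then

$$\delta_k=\theta,\qquad \chi_k=\frac{1-\theta}{1+\theta},\qquad X_k=X=\frac{1-\theta}\theta .$$

The constant $C=2/(3-\theta)$ solves (11) with the stated $r$, and (16) says that $J$ is a fixed point of (13). For $\ell>0$ the left side of (16) increases from $0$ to $\infty$ with $J$, so there is exactly one positive root.

Define $\zeta_0$ by $d_0=CD_0+Jg_0$. By Lemma 6, the iteration follows (10). Take $y_*=0$. The constants in the following estimates depend only on $\mu,L,\gamma,\ell$.

By (8), $\psi(z_0)\le-\langle v_0,u_0\rangle=O(E_0^2)$. Lemma 5 therefore gives $\zeta_k=O((1-\theta)^kE_0)$, and (10) gives the same bound for $v_{k+1}$. By (7),

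$$u_{k+1}=(1-\theta)^2u_k+O((1-\theta)^kE_0),$$

so $u_k$ obeys this bound too. Both $z_k$ and $y^{(k)}$ are fixed linear combinations of $u_k,v_k,\zeta_k$. Hence $\rho\le1-\theta$.

For the last assertion, let $\ell$ vary, with $\theta=\sqrt t$ given by (7). At $\ell=0$, equation (16) reads $J=J^0$, where $J^0=(CX-r/(1-r))/\gamma$ is positive by (9). By the intermediate value theorem, (16) has a root in $[J^0/2,2J^0]$ for all $\ell<0$ close enough to zero. For such $\ell$, all four parameters (12) are positive and the preceding argument applies. Finally, $t\to\mu/(\mu+\gamma)$ as $\ell\to0$. □

The next theorem shows that the relation $\omega\tau=\alpha\beta$ loses the square root.

**Theorem 11.** *Let $\omega\tau=\alpha\beta=\gamma\in(0,\infty)$ and $K=K(\gamma)$. Then*

$$\rho(\omega,\tau,\alpha,\beta)\ge\frac{K-12}{K+12}.$$

*Problems with $m=n\le2$ suffice for this bound.*

*Proof.* Assume that $K>12$ and that the factor $\rho$ over these problems is less than one.

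*Linear problems.* For $h(z)=\sigma^2z^2/2$, the characteristic polynomial of (5) is

$$\Pi_\nu(\lambda)=(1-\nu)(\lambda-1)(\lambda-r)+\nu(\lambda+a)(\lambda+b),\qquad \nu=\frac{\sigma^2}{\sigma^2+\gamma}.$$

The hypothesis gives $ab=r$. With $\eta=1+r+a+b$, we obtain the heavy-ball polynomial

$$\Pi_\nu(\lambda)=\lambda^2-(1+r-\eta\nu)\lambda+r .$$

Its roots have modulus at most $\rho$ for $\nu_-=\mu/(\mu+\gamma)$ and for $\nu_+=L/(L+\gamma)=K\nu_-$. Hence $|r|<1$ and $0<\eta\nu_+<2(1+r)$. Put

$$s_\pm=\frac{\eta\nu_\pm}{2(1+r)}\in(0,1),\qquad d=\frac{1-r}{1+r}>0 .$$

*A criterion for cycles.* Let $M\ge3$ be an integer and $s=\sin^2(\pi/M)$. We claim that the iteration has an orbit of period $M$ on some problem with $m=n=2$ if

$$(s-s_-)(s_+-s)\ge d(1-s)(s_+-s_-+ds). \tag{17}$$

Identify $R^2$ with the complex plane and put $\lambda=e^{2\pi i/M}$. The equation $\Pi_\nu(\lambda)=0$ has the nonreal solution

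$$\nu=\frac{2(1+r)}\eta\Big(s-id\sqrt{s(1-s)}\Big).$$

Set

$$z=1-\nu,\qquad g=\gamma\nu,\qquad y=-\frac{(\lambda+a)g}{\beta(\lambda-1)} .$$

The sequences $z_k=\lambda^kz$, $g_k=\lambda^kg$ and $y^{(k)}=\lambda^ky$ satisfy (5). It remains to find $h$ with $\nabla h(z_k)=g_k$.

Here $u=1-\nu/\nu_+\neq0$ and $-v=\nu/\nu_--1$. Thus $-v/u$ is a positive multiple of

$$(s-s_-)(s_+-s)-d^2s(1-s)-id\sqrt{s(1-s)}\,(s_+-s_-).$$

Condition (17) says that its argument has modulus at most $\pi/M$. Therefore $-v$ lies in the normal cone at $u$ of the regular polygon with vertices $\lambda^ku$. By rotation, the same holds at every vertex. Lemma 3, applied to the indicator function of the polygon, supplies $h$, with $y_*=0$. This proves the claim.

*Excluding cycles.* Suppose that $s_+\ge6d$. Take the least $M\ge3$ with $s\le2s_+/3$. Then $M\ge4$, and $\sin(\pi/M)\ge\frac34\sin(\pi/(M-1))$. So $x=s/s_+$ lies in $[3/8,2/3]$. After division by $s_+^2$, the left side of (17) is

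$$\Big(x-\frac1K\Big)(1-x)\ge\min\Big\{\frac{15}{64}-\frac5{8K},\ \frac29-\frac1{3K}\Big\}.$$

The right side is at most $\frac5{27}-\frac1{6K}$, which is smaller for $K>12$. We obtain a cycle, contrary to $\rho<1$. Hence $s_+<6d$.

*Conclusion.* The roots $\lambda_1,\lambda_2$ of $\Pi_{\nu_-}$ satisfy

$$\frac{1+\rho}{1-\rho}\ge\frac12\sum_{j=1}^2\frac{1+\lambda_j}{1-\lambda_j}=\frac{1-r}{\eta\nu_-}=\frac{Kd}{2s_+}>\frac K{12}.\qquad\square$$

As $\nu\to1$, one root of $\Pi_\nu$ tends to $-a=-\omega/\alpha$. Thus $\omega\tau=\alpha\beta$ alone does not ensure convergence even for linear problems, contrary to [1, Theorem 6]. We have not used that statement.

**Corollary 12.** *Let $\gamma=\sigma_{\min}\sigma_{\max}$ and $K=\sigma_{\max}/\sigma_{\min}$. The best worst-case factor of the two-parameter method with this shift lies between $(K-12)/(K+12)$ and $(K-1)/(K+1)$. If $K\ge9+4\sqrt5$, the parameters (2) give an orbit of period three on a problem with $m=n=2$.*

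*Proof.* The lower bound is Theorem 11. For the upper bound take $\omega=\alpha=1$. Then $y^{(k)}=z_k$ and $z_{k+1}+g_{k+1}/\gamma=z_k-g_k/\gamma$ for $k\ge1$. With $y_*=0$, Lemma 4 gives $\langle u,v\rangle\le0$, that is,

$$\|z\|^2+\|g/\gamma\|^2\le(K+K^{-1})\langle z,g/\gamma\rangle .$$

Hence $\|z-g/\gamma\|\le\frac{K-1}{K+1}\|z+g/\gamma\|$ and $\|z\|\le\|z+g/\gamma\|$, which proves the bound.

For (2) we have $s_-=1/(K+1)$, $s_+=K/(K+1)$ and $d=2\sqrt K/(K+1)$. With $M=3$ and $Z=\sqrt K-1/\sqrt K$, condition (17) becomes $(3Z+4)(Z-4)\ge0$. This is $K\ge9+4\sqrt5$. □

The same threshold is known for the heavy-ball method [19].

## 4 Numerical examples

The numbers below are evaluations of the preceding formulas, not computer experiments.

**Example 1.** Let $\sigma_{\min}=1$, $\sigma_{\max}=4$ and $\gamma=4$. Equation (16) gives $J=(5+\sqrt{145})/80$, so

$$(\omega,\tau,\alpha,\beta)\approx(-4.4083,\ 3.6295,\ 1.1479,\ 3.4846),\qquad \rho=\tfrac12 .$$

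On the same class, two solves with shifts $(4,\infty)$ have minimax relative error about $0.4674$. In the order $(\infty,4)$ it is about $0.5004$.

**Example 2.** Let $\sigma_{\min}=1$ and $\sigma_{\max}=25$. The parameters (2) are $\omega=\alpha=13/5$ and $\tau=\beta=125/13$. Apply Lemma 3 to the indicator of the equilateral triangle with centre $0$ and vertex $(11+5\sqrt3\,i)/50$. From

$$z_0=\frac{13+5\sqrt3\,i}{52},\qquad y^{(0)}=\frac{5+13\sqrt3\,i}{20},$$

every sweep rotates the iterates by $120^\circ$. With the same shift, the parameters of Theorem 10 have factor $4/5$ on the whole class.

Table 1 converts the factors into nominal sweep counts $\lceil\log10^{-6}/\log\rho\rceil$.

Table 1: Nominal sweep counts for $\gamma=\sigma_{\min}\sigma_{\max}$.

| $\sigma_{\max}/\sigma_{\min}$ | $10^4$ | $10^6$ |
|---|---|---|
| Linear problems, parameters (2) | 691 | 6908 |
| Nonlinear problems, best four parameters | 1375 | 13809 |
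| Nonlinear problems, $\omega\tau=\alpha\beta$ | ≥ 5757 | ≥ 575647 |
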